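# A short proof of the zero duality gap property for two unrelated parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider makespan minimization on two unrelated parallel machines and the Lagrangian relaxation of its assignment constraints, with the makespan confined between a known lower and a known upper bound. Åblad, Strömberg and Spensieri proved that if the Lagrangian dual value does not exceed the known lower bound, then it equals the optimal makespan. Their proof analyses an optimal solution of a Dantzig–Wolfe master problem. We obtain the same theorem from one chain of inequalities, by choosing the multipliers as a small multiple of the processing times on one machine. The proof uses no duality theorem and holds for arbitrary non-negative real processing times. For integer data it also shows that one evaluation of the dual function decides whether the lower bound is optimal.

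**Keywords** unrelated parallel machines, makespan, Lagrangian relaxation, duality gap.

## 1 Introduction

We consider the problem $R||C_{\max}$, in which each of $n$ tasks is given to one of $m$ machines. Task $j$ occupies machine $i$ for $p_{ij}$ time units, and the largest machine load, the *makespan*, is to be minimized. A strong lower bound on the optimal makespan $z^*$ results from pricing, rather than enforcing, the requirement that every task be performed exactly once. In this relaxation the makespan is kept in an interval $[\underline z,\overline z]$ known to contain $z^*$. Hence the best Lagrangian bound $h^*$ depends on $\underline z$, and it can be recomputed whenever $\underline z$ has been raised.

The main theorem of Åblad, Strömberg and Spensieri [1, Theorem 4] says that, for two machines, this process cannot stall below the optimum: if $h^*\le\underline z$, then $h^*=z^*$. Their proof uses linear programming (LP) duality to represent $h^*$ by a convex combination of subproblem solutions. A counting argument then shows that one of these solutions can be turned into an optimal schedule.

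The contribution of this note is a direct proof of that theorem. We set the multiplier of task $j$ to $\varepsilon p_{1j}$ and inspect a single subproblem solution. No auxiliary result is needed, and the integrality of the processing times assumed in [1] is not used.

Section 2 reviews earlier work and identifies the ideas taken from it. Section 3 defines the relaxation, proves the theorem, and derives a consequence for integer data. Section 4 concludes.

## 2 Related work

In 1976, Horowitz and Sahni [4] solved $R||C_{\max}$ by dynamic programming. In 1997, Martello et al. [5] proposed the relaxation studied here, whose subproblem leads to one binary knapsack problem per machine. For a fixed makespan, this relaxation corresponds to the so-called *configuration LP*. Exhibiting explicit dual solutions is an established way of analysing that LP; see, e.g., Svensson [6].

In 2021, Åblad et al. [1] proved the two-machine theorem, and theirs is the only earlier proof of it that we know of. It has four steps:

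1. The value $h^*$ is identified with the optimal value of a Dantzig–Wolfe master problem.
2. In each column used by an optimal master solution, the tasks are classified by whether they are assigned zero, one, or two times, and a balance identity between these classes is derived.
3. A weighted double count yields a column and a machine for which the unassigned tasks take no longer than the doubly assigned ones.
4. That column is repaired by giving this machine exactly the tasks which the other machine does not perform.

Our proof keeps the repair in step 4 and dispenses with steps 1–3. Our multipliers are, up to scaling, the weights of step 3, so the argument can be viewed as a dual counterpart of the one in [1].

Also in 2021, Babaioff et al. [2, Observation 3.9] proved a related fact in fair division: two agents with additive valuations can both receive their *AnyPrice shares*. They select one agent's bundle from a distribution by averaging, and give its complement to the other agent. Prices proportional to one agent's values also occur in their work [2, Example 1.2]. Such averaging could shorten steps 2 and 3, but LP duality would still be needed to obtain a distribution from the hypothesis $h^*\le\underline z$.

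In 2026, Encz et al. [3, Theorem 7] used a chain of instance reductions to show that the configuration LP has integrality gap one for two machines in the restricted assignment case, i.e., when $p_{ij}\in\{p_j,\infty\}$.

## 3 The Lagrangian relaxation of the assignment constraints

We use the notation of [1]. The machines are $\mathcal I:=\{1,\dots,m\}$, the tasks are $\mathcal J:=\{1,\dots,n\}$, and the processing times $p_{ij}\ge0$ are real numbers. The value $x_{ij}=1$ indicates that machine $i$ takes task $j$. For $z\in\mathbb R$, let

$$
X(z):=\Big\{\boldsymbol x\in\{0,1\}^{mn}\;\Big|\;\sum_{j\in\mathcal J}p_{ij}x_{ij}\le z,\ i\in\mathcal I\Big\}. \tag{1}
$$

A *schedule* assigns every task to exactly one machine, and the optimal makespan is

$$
z^*:=\min\Big\{z\;\Big|\;\boldsymbol x\in X(z),\ \sum_{i\in\mathcal I}x_{ij}=1,\ j\in\mathcal J\Big\}. \tag{2}
$$

Throughout, $\underline z$ and $\overline z$ are real numbers with $\underline z\le z^*\le\overline z$. Relaxing the equalities in (2) with multipliers $\boldsymbol u\in\mathbb R^n$ gives the dual function of [1, Eq. (12)],

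$$
h(\boldsymbol u):=\min\Big\{z+\sum_{j\in\mathcal J}u_j\Big(1-\sum_{i\in\mathcal I}x_{ij}\Big)\;\Big|\;\underline z\le z\le\overline z,\ \boldsymbol x\in X(z)\Big\}, \tag{3}
$$

and the dual value $h^*:=\sup_{\boldsymbol u\in\mathbb R^n}h(\boldsymbol u)$. The minimum in (3) is attained, since its feasible set is compact and contains $(\boldsymbol x,z)=(\boldsymbol 0,\overline z)$.

### 3.1 Duality gap

▶ **Theorem 1** (Åblad et al. [1, Theorem 4]). *For $m=2$, the inequality $h^*\le\underline z$ implies that $h^*=z^*$.*

**Proof.** Fix $\varepsilon\in(0,1)$, set $u_j:=\varepsilon p_{1j}$ for $j\in\mathcal J$, and let $(\boldsymbol x,z)$ attain the minimum in (3). Consider the schedule in which machine 2 performs the tasks with $x_{2j}=1$ and machine 1 performs all the others. The load of machine 2 is at most $z$, and that of machine 1 is $t:=\sum_{j\in\mathcal J}p_{1j}(1-x_{2j})\ge0$. By the hypothesis and since $\boldsymbol x\in X(z)$,

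$$
z\;\ge\;\underline z\;\ge\;h^*\;\ge\;h(\boldsymbol u)\;=\;z+\varepsilon\Big(t-\sum_{j\in\mathcal J}p_{1j}x_{1j}\Big)\;\ge\;(1-\varepsilon)z+\varepsilon t. \tag{4}
$$

The two ends of (4) give $t\le z$. The schedule thus has makespan at most $z$, so $z\ge z^*$. Since $t\ge0$, (4) now gives $h^*\ge(1-\varepsilon)z^*$. Letting $\varepsilon\to0$ yields $h^*\ge z^*\ge\underline z\ge h^*$. ◀

▶ **Remark 2.** The assumption $m=2$ enters through the equality in (4): the tasks left out by machine 2 can all be priced at their true cost, because only one machine remains to take them. The statement fails for $m=3$; see the instance in [1, Remark 6].

▶ **Remark 3.** The hypothesis $h^*\le\underline z$ cannot be omitted. Take $m=2$, $n=1$, $p_{11}=p_{21}=1$, $\underline z=0$, and $\overline z=1$. In (3), the task may be given to neither machine with $z=0$, or to both machines with $z=1$. Hence $h(u)\le\min\{u,1-u\}\le\frac12$ for every $u$, whereas $z^*=1$. As in [1, Remark 5], the zero duality gap property therefore refers to the relaxation in which $\underline z$ can no longer be improved.

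### 3.2 Improving the lower bound by a single evaluation

For integer data, one explicit value of $\varepsilon$ can replace the limit.

▶ **Corollary 4.** *Let $m=2$, let $\underline z$ and all $p_{ij}$ be non-negative integers, and set $u_j:=p_{1j}/(\underline z+2)$ for $j\in\mathcal J$.*

*(i) If $h(\boldsymbol u)>\underline z$, then $\underline z+1\le\lceil h(\boldsymbol u)\rceil\le z^*$.*

*(ii) If $h(\boldsymbol u)\le\underline z$, then $z^*=\underline z$. Moreover, for any minimizer $(\boldsymbol x,z)$ in (3), an optimal schedule is obtained by giving machine 2 the tasks with $x_{2j}=1$ and machine 1 all the others.*

**Proof.** An optimal solution of (2) is feasible in (3), where it has the value $z^*$. Hence $h(\boldsymbol u)\le z^*$, and (i) follows since $z^*$ and $\underline z$ are integers.

In case (ii), the chain (4) holds with $\varepsilon=1/(\underline z+2)$ and with the term $h^*$ left out. As before, the stated schedule has makespan at most $z$, and $(1-\varepsilon)z\le\underline z$. Thus

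$$
z\;\le\;\frac{\underline z}{1-\varepsilon}\;=\;\underline z+\frac{\underline z}{\underline z+1}\;<\;\underline z+1. \tag{5}
$$

The makespan of the schedule is an integer, so it is at most $\underline z$. Since $\underline z\le z^*$, the schedule is optimal and $z^*=\underline z$. ◀

▶ **Remark 5.** Under the assumptions of Corollary 4, repeat the update $\underline z:=\lceil h(\boldsymbol u)\rceil$ as long as case (i) applies, redefining $h$ and $\boldsymbol u$ each time. After finitely many updates case (ii) applies and provides an optimal schedule, without any maximization of the dual function. Each evaluation of $h$ still involves binary knapsack problems, and we claim no improvement in running time over dynamic programming [4].

## 4 Conclusion

We have proved the two-machine theorem of [1] directly from the definition of the dual function, for all non-negative real processing times and all valid bounds $\underline z$ and $\overline z$. The multipliers $u_j=\varepsilon p_{1j}$ and the chain (4) replace the Dantzig–Wolfe reformulation, the classification of the tasks, and the counting argument. For two machines and integer data, the same multipliers either improve the lower bound or produce an optimal schedule.
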